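\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\N}{{\cal N}}
\newcommand{\F}{{\cal F}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]

\begin{document}
\title{Turing invariance and non-monotonicity of conditional randomness in van Lambalgen's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study van Lambalgen's theorem for computable probabilities on pairs of binary sequences whose conditional probabilities need not be computable.
Bauwens showed that the theorem fails when conditional randomness is taken to be blind randomness. We ask whether another definition can take its place, and prove the following.
(i) At a random parameter, the section of the Martin-L\"of random set is determined by the conditional probability and the Turing degree of the parameter.
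(ii) This dependence is not monotone. For two computable joint probabilities and a set of parameters of positive probability, the conditional probability of the first equals that of the second at a truth-table weaker parameter, but the section of the first is strictly larger.
(iii) Hence no definition of randomness that depends only on a measure and an oracle, and is monotone in the oracle, gives van Lambalgen's theorem for all computable joint probabilities, even for almost all parameters.
\end{abstract}

\section{Introduction}
Van Lambalgen's theorem \cite{lambalgen} splits the Martin-L\"of (ML) randomness of a pair into two conditions: for the uniform measure, \((x^\infty,y^\infty)\) is random exactly when \(y^\infty\) is random and \(x^\infty\) is random relative to \(y^\infty\).
For a correlated pair, the second condition should say that \(x^\infty\) is random for the conditional probability, with oracle \(y^\infty\).
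A computable joint probability can have non-computable conditional probabilities \cite{AFR}, so one has to decide what this means.
We show that the required notion depends only on the conditional probability and the Turing degree of the oracle, and that a stronger oracle can make \emph{more} sequences random in this sense.

Our notation follows \cite{T13}.
The sets of finite and infinite binary sequences are \(S\) and \(\Omega\), the empty word is \(\lambda\), and \(\sqsubseteq\) and \(\sqsubset\) are the prefix and proper prefix relations.
The cylinder of \(x\in S\) is \(\Delta(x)\), and \(\Delta(x,y):=\Delta(x)\times\Delta(y)\).
For a measure \(P\) on \(X\times Y=\Omega^2\), we write \(P(x,y):=P(\Delta(x,y))\), denote the marginals by \(P_X\) and \(P_Y\), and put \(P(x\vert y):=P(x,y)/P_Y(y)\) when \(P_Y(y)>0\).
Points of \(Y\) are called parameters.
If \(P\) is computable, \(\R^P\) is its set of ML-random points, and
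\(\R^P_{y^\infty}:=\{x^\infty\mid (x^\infty,y^\infty)\in\R^P\}\)
is the section at \(y^\infty\). It is empty unless \(y^\infty\in\R^{P_Y}\).

For any probability \(\mu\) on \(\Omega\), let \(\Hc^{\mu,y^\infty}\) be the set of blind (Hippocratic) random sequences relative to \(y^\infty\) \cite{BGHRS,KH}.
These are the sequences that avoid \(\cap_nU_n\) whenever the sets \(U_n\) are uniformly effectively open relative to \(y^\infty\) and \(\mu(U_n)\leq 2^{-n}\).

Vovk and V'yugin \cite{VV} extended van Lambalgen's theorem to uniformly computable conditional probabilities. Takahashi removed the uniformity.
\begin{theorem}[Takahashi \cite{T08,T11,T13}]\label{th-tak}
Let \(P\) be a computable probability on \(\Omega^2\) and \(y^\infty\in\R^{P_Y}\).
The limits
\begin{equation}\label{cond}
P(x\vert y^\infty):=\lim_{y\to y^\infty}P(x\vert y),\qquad x\in S,
\end{equation}
exist and define a probability on \(\Omega\), and
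\(\R^P_{y^\infty}\supseteq\Hc^{P(\cdot\vert y^\infty),y^\infty}\).
Equality holds if \(P(\cdot\vert y^\infty)\) is computable relative to \(y^\infty\).
\end{theorem}
Further sufficient conditions for equality are given in \cite{T13}. Some condition is needed.
\begin{theorem}[Bauwens \cite{bauwens}]\label{th-bau}
There are a computable probability \(P\) on \(\Omega^2\) and \(y^\infty\in\R^{P_Y}\) such that
\(\R^P_{y^\infty}\neq\Hc^{P(\cdot\vert y^\infty),y^\infty}\).
\end{theorem}
See \cite{BST} for a survey. Rute \cite{rute} obtains a van Lambalgen theorem with uniform tests when the conditional probabilities form a continuous kernel.
Takahashi \cite{T17} proposes the section itself as the definition of conditional randomness; this definition refers to the whole joint probability.

Theorem~\ref{th-bau} rules out one definition. To discuss all of them, call any map \(\N\) that assigns a set \(\N(\mu,a^\infty)\subseteq\Omega\) to each probability \(\mu\) on \(\Omega\) and each oracle \(a^\infty\in\Omega\) a \emph{randomness notion}.
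Van Lambalgen's theorem for \(\N\) is the equation
\begin{equation}\label{VL}
\R^P_{y^\infty}=\N(P(\cdot\vert y^\infty),y^\infty).
\end{equation}
We call \(\N\) \emph{monotone} if
\begin{equation}\label{mono}
\N(\mu,a^\infty)\subseteq\N(\mu,b^\infty)\quad\text{whenever } b^\infty\leq_T a^\infty.
\end{equation}
We call it \emph{truth-table monotone} if this holds whenever \(b^\infty\) is the image of \(a^\infty\) under a total computable map.
Suppose that a notion is defined by passing all tests that can be enumerated with the oracle, and that the validity and the verdict of a test do not otherwise depend on the oracle.
Then the notion is monotone, however the tests may use \(\mu\). Blind randomness is one example.

Theorem~\ref{th-inv} below shows that (\ref{VL}) has a Turing invariant solution.
Theorem~\ref{th-ex} and Corollary~\ref{col-no} show that it has no monotone solution, even if null sets of parameters are ignored.
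Thus no change in the class of tests repairs the failure in Theorem~\ref{th-bau}.

We use the following standard facts; see \cite{SUV} for the first three and \cite{williams} for the martingale convergence theorem behind the last. Here \(P\) and \(Q\) are computable probabilities.
\begin{itemize}
\item[(F1)] A lower semicomputable \(t\geq0\) with \(\int t\,dP<\infty\) is finite on \(\R^P\). A point is outside \(\R^P\) iff it lies in infinitely many members of some computable sequence of cylinders whose probabilities have a finite sum.
\item[(F2)] If \(z^\infty\in\R^Q\), and \(\nu\geq0\) is lower semicomputable with \(\nu(\lambda)\leq1\) and \(\nu(z)\geq\nu(z0)+\nu(z1)\), then \(\nu(z)/Q(z)\) is bounded for \(z\sqsubset z^\infty\) (Levin--Schnorr).
\item[(F3)] A total computable map sends \(\R^P\) into the random set of the image of \(P\). If \(P\leq cQ\) for a constant \(c\), then \(\R^P\subseteq\R^Q\).
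\item[(F4)] The limit (\ref{cond}) agrees \(P_Y\)-almost everywhere with any regular conditional distribution of \(X\) given \(Y\).
\end{itemize}

\section{Results}
We begin with Turing invariance. Neither conditional probability is assumed to be computable from the parameter.
\begin{theorem}\label{th-inv}
Let \(P\) and \(Q\) be computable probabilities on \(\Omega^2\). Let \(y^\infty\in\R^{P_Y}\) and \(z^\infty\in\R^{Q_Y}\) be Turing equivalent.
If \(P(\cdot\vert y^\infty)\leq c\,Q(\cdot\vert z^\infty)\) for a constant \(c\), then \(\R^P_{y^\infty}\subseteq\R^Q_{z^\infty}\).
In particular,
\[P(\cdot\vert y^\infty)=Q(\cdot\vert z^\infty)\ \Rightarrow\ \R^P_{y^\infty}=\R^Q_{z^\infty}.\]
\end{theorem}
We transfer a test from \(Q\) to \(P\) by waiting until the conditional probabilities given finite prefixes nearly satisfy the assumed inequality.
Comparisons of this kind come from \cite{T11} and \cite[Theorem 2.1]{T13}, where there is a single parameter and a computable conditional probability to compare with.
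Applying (F2) to a Turing reduction is familiar from Miller and Yu \cite{MY}.
The new difficulty is that a stopping time for one parameter need not be a stopping time for the other.
We therefore read the parameters alternately and average over many rounds.

\medskip\noindent Proof)
We may assume that \(c\) is an integer.
Choose total computable \(\varphi,\psi:S\to S\), monotone with respect to \(\sqsubseteq\), such that \(\varphi(y)\to z^\infty\) as \(y\to y^\infty\) and \(\psi(z)\to y^\infty\) as \(z\to z^\infty\).

\emph{Chains.}
A chain is a finite sequence \((y_0,z_0,y_1,z_1,\ldots)\) of strings with \(y_0=z_0=\lambda\), all \(P_Y(y_k)>0\) and all \(Q_Y(z_k)>0\), in which
\begin{itemize}
\item \(y_{k+1}\) is \(\sqsubseteq\)-minimal among the strings \(y\sqsupset y_k\) with \(z_k\sqsubseteq\varphi(y)\), and
\item \(z_{k+1}\) is \(\sqsubseteq\)-minimal among the strings \(z\sqsupset z_k\) with \(y_{k+1}\sqsubseteq\psi(z)\).
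\end{itemize}
It is a \(Y\)-chain or a \(Z\)-chain according as its last entry is a \(y_k\) or a \(z_k\).
The chains form an r.e.\ tree. The prefixes of \(y^\infty\) and \(z^\infty\) give an infinite branch, whose initial segments we call the \emph{true} chains.
We shall use the following property.
\begin{quote}
\((*)\) If two chains have the same type and neither extends the other, then their last entries are incomparable.
\end{quote}
Indeed, at the first position where the chains differ, the entries are incomparable by minimality.
Any entries at the next position are then incomparable too, since \(\varphi\) and \(\psi\) are monotone.
The last entries extend the entries at one of these two positions, which proves \((*)\).

Let \(\nu(z)\) be the \(P_Y\)-probability of the union of all \(\Delta(y)\) with \(z\sqsubseteq\varphi(y)\).
By (F2) there is an integer \(d\) with \(\nu(z)<dQ_Y(z)\) for all \(z\sqsubset z^\infty\).
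Given a \(Z\)-chain ending in \(z\), enumerate its children without repetition, and let \(y^{(1)},y^{(2)},\ldots\) be their last entries.
Call the \(j\)th child \emph{admitted} if \(\sum_{l\leq j}P_Y(y^{(l)})<dQ_Y(z)\).
This is an r.e.\ condition, and the admitted children have total probability at most \(dQ_Y(z)\).
By \((*)\), all children together have probability at most \(\nu(z)\). So every child of a true \(Z\)-chain is admitted.

\emph{The test.}
Suppose \((x^\infty,z^\infty)\notin\R^Q\). By (F1) there is a computable sequence \((s_i,w_i)_{i\geq1}\) with \(\sum_iQ(s_i,w_i)<\infty\) such that \((x^\infty,z^\infty)\in\Delta(s_i,w_i)\) for infinitely many \(i\).
Put \(\epsilon_i:=2^{-i}\). For strings of positive probability, compute rationals \(p_i(y)\) and \(q_i(z)\) with
\[|p_i(y)-P(s_i\vert y)|<\epsilon_i,\qquad |q_i(z)-cQ(s_i\vert z)|<\epsilon_i.\]
A \(Z\)-chain ending in \((y_k,z_k)\) is \emph{\(i\)-marked} if \(w_i\sqsubseteq z_k\) and \(p_i(y_k)<q_i(z_k)+3\epsilon_i\). In that case
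\begin{equation}\label{marked}
P(s_i\vert y_k)<cQ(s_i\vert z_k)+5\epsilon_i.
\end{equation}
Its \emph{rank} is the number of its \(i\)-marked initial segments, itself included.
Consider an \(i\)-marked chain ending in \(z_k\), of rank at most \(2\cdot8^i\).
A child of it, ending in \(y_{k+1}\), is \emph{\(i\)-selected} if it is admitted and
\begin{equation}\label{selected}
P(s_i\vert y_{k+1})<cQ(s_i\vert z_k)+6\epsilon_i.
\end{equation}
Selection is r.e., so the function
\[t:=\sum_i8^{-i}\sum_{\substack{i\text{-selected chains,}\\ \text{with last entry }y}}1_{\Delta(s_i,y)}\]
is lower semicomputable.
For one \(i\)-marked chain ending in \(z\), the sum of \(P(s_i,y)\) over its selected children is at most \(d(cQ(s_i,z)+6\epsilon_iQ_Y(z))\).
Among the \(i\)-marked chains of a given rank, none extends another.
By \((*)\), their last entries are pairwise incomparable extensions of \(w_i\).
Summing over the \(2\cdot8^i\) ranks gives
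\[\int t\,dP\leq 2d\sum_i\bigl(cQ(s_i,w_i)+6\epsilon_i\bigr)<\infty.\]

\emph{Few large jumps.}
Define uniformly lower semicomputable functions on \(Y\) by
\[V_i:=\sum_{Y\text{-chains }(\ldots,y_k,z_k,y_{k+1})}\bigl(P(s_i\vert y_{k+1})-P(s_i\vert y_k)\bigr)^2\,1_{\Delta(y_{k+1})}.\]
Put \(f:=1_{\Delta(s_i,\lambda)}\) and \(\sigma(y):=\int_{\Delta(\lambda,y)}(f-P(s_i\vert y))^2dP\). For \(y\sqsubseteq y'\) with \(P_Y(y')>0\),
\[\int_{\Delta(\lambda,y')}(f-P(s_i\vert y))^2dP=\sigma(y')+P_Y(y')\bigl(P(s_i\vert y')-P(s_i\vert y)\bigr)^2.\]
Sum this over the grandchildren of a \(Y\)-chain ending in \(y\). By \((*)\), the sum is at most \(\sigma(y)\).
These inequalities telescope along the tree and give \(\int V_i\,dP_Y\leq\sigma(\lambda)\leq1\).
By (F1), \(\sum_i2^{-i}V_i(y^\infty)<\infty\).
Hence for all large \(i\) we have \(V_i(y^\infty)\leq2^i\), and along the true chains there are at most \(8^i\) indices \(k\) with
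\begin{equation}\label{jump}
P(s_i\vert y_{k+1})-P(s_i\vert y_k)>\epsilon_i.
\end{equation}

\emph{The test succeeds.}
Take a large \(i\) with \((x^\infty,z^\infty)\in\Delta(s_i,w_i)\).
Since \(P(s_i\vert y^\infty)\leq cQ(s_i\vert z^\infty)\), all sufficiently long true \(Z\)-chains are \(i\)-marked.
So there is a true \(i\)-marked chain of each rank \(1,\ldots,2\cdot8^i\), and its true child is admitted.
By (\ref{marked}) and (\ref{selected}), that child is \(i\)-selected unless (\ref{jump}) holds.
At least \(8^i\) true chains are therefore \(i\)-selected, and the index \(i\) contributes at least \(1\) to \(t(x^\infty,y^\infty)\).
There are infinitely many such \(i\), so \((x^\infty,y^\infty)\notin\R^P\).
\qed

\begin{col}\label{col-inv}
There is a randomness notion \(\N\) such that\\
(a) (\ref{VL}) holds for every computable \(P\) and every \(y^\infty\in\R^{P_Y}\),\\
(b) \(\N(\mu,a^\infty)\) depends only on \(\mu\) and the Turing degree of \(a^\infty\), and\\
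(c) \(\N(\mu,a^\infty)\supseteq\Hc^{\mu,a^\infty}\), with equality if \(\mu\) is computable relative to \(a^\infty\).
\end{col}
Proof)
If \(\mu=P(\cdot\vert y^\infty)\) for some computable \(P\) and some \(y^\infty\in\R^{P_Y}\) Turing equivalent to \(a^\infty\), put \(\N(\mu,a^\infty):=\R^P_{y^\infty}\).
By Theorem~\ref{th-inv}, this does not depend on the choice of \(P\) and \(y^\infty\).
Otherwise put \(\N(\mu,a^\infty):=\Hc^{\mu,a^\infty}\). Part (c) follows from Theorem~\ref{th-tak}.
\qed

\subsection{Martingales for a random partition}
Next we prepare an example showing that Turing equivalence in Theorem~\ref{th-inv} cannot be replaced by \(z^\infty\leq_Ty^\infty\).
We need a random partition of an interval, revealed from left to right, with three properties.
The predicted remaining length of each cell is a martingale; there are few cells; and at any given point the prediction is probably already correct.
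The mechanism is the classical one behind the failure of Doob's maximal inequality in \(L^1\).

Let \(0<\eta\leq h\leq1\) and \(g\geq2\) be powers of two.
At each time \(u=0,\eta,2\eta,\ldots\) the process has a state \((c(u),j(u))\), starting from \((0,0)\). Put
\[r(u):=c(u)+h(1+g+\cdots+g^{j(u)}).\]
At time \(u+\eta\) we toss a coin whose success probability, given the past, is \(\eta/(hg^{j(u)+1})\).
\begin{itemize}
\item On success, \(j\) increases by one and \(c\) is unchanged.
\item On failure with \(r(u)=u+\eta\), the new state is \((u+\eta,0)\).
\item Otherwise the state is unchanged.
\end{itemize}
Thus \(c(u)\) and \(r(u)\) are nondecreasing multiples of \(h\), and \(c(u)\leq u<r(u)\).
The values \(0=C_1<C_2<\cdots\) taken by \(c\) are the \emph{cut points}; put \(C_i=\infty\) if there is no \(i\)th one.
The intervals \([C_i,C_{i+1})\) are the \emph{cells}, and \(r(u)\) is the predicted right end of the cell containing \(u\).
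Let \(N(u)\) be the number of cut points in \([0,u]\), and
\[M_i(u):=\begin{cases}h&\text{if }u<C_i,\\ r(u)-u&\text{if }C_i\leq u<C_{i+1},\\ 0&\text{if }C_{i+1}\leq u.\end{cases}\]
Note that \(M_i(C_i)=h\).

\begin{lemma}\label{lem-part}
(a) Each \(M_i\) is a non-negative martingale with mean \(h\), with respect to the outcomes of the coins.\\
(b) For each time \(u\leq1\) and each integer \(\ell\geq1\),
\[hE(N(u))=E(r(u)-u)\leq2hg^\ell+2/\ell.\]
(c) Given the outcomes up to time \(u\), the probability of a success at some time in \((u,r(u)]\) is at most \(2/g\).
\end{lemma}
Proof)
Write \(m:=r(u)-u\), \(j:=j(u)\) and \(J:=hg^{j+1}\). Then \(m\leq2hg^j\leq J\).

(a) Inside the \(i\)th cell, one step subtracts \(\eta\) from \(M_i\), and adds \(J\) with probability \(\eta/J\). All other steps leave \(M_i\) unchanged.

(b) We have \(\sum_i(M_i(u)-h)=r(u)-u-hN(u)\), and only terms with \(i\leq1+u/h\) can be non-zero. So the equality follows from (a).
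For the inequality put \(Z(u):=(r(u)-u)j(u)\).
After a success \(Z(u+\eta)=(m-\eta+J)(j+1)\), and after a failure \(Z(u+\eta)=(m-\eta)j\), also when a new cell begins.
The conditional expectation of \(Z(u+\eta)\) is therefore
\[mj+\eta+\eta(m-\eta)/J\leq Z(u)+2\eta.\]
Hence \(E(Z(u))\leq2u\leq2\).
Separating the cases \(j\leq\ell\) and \(j>\ell\) gives \(r(u)-u\leq2hg^\ell+Z(u)/\ell\), and we take expectations.

(c) There are \(m/\eta\) tosses in this interval. Until the first success, each has success probability \(\eta/J\). The required probability is thus at most \(m/J\leq2/g\).
\qed

\medskip
We also need to turn a decreasing limit of computable measures into a part of a computable probability.
As in \cite{bauwens} and \cite{T17}, we move the discarded mass to other parameters.
Write \(\oplus\) for interleaving, and \(\iota(y^\infty):=y^\infty\oplus0^\infty\).

\begin{lemma}\label{lem-comp}
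Let \(\rho_0\geq\rho_1\geq\cdots\) be uniformly computable finite measures on \(\Omega^2\), with \(\rho_0\ne0\) and limit \(\rho\).
Let \(\hat\rho\) be the sum of the following measures:
the images of \(\rho_s-\rho_{s+1}\) under \((x^\infty,y^\infty)\mapsto(x^\infty,y^\infty\oplus0^s1^\infty)\) for \(s\geq0\), and the image of \(\rho\) under \((x^\infty,y^\infty)\mapsto(x^\infty,\iota(y^\infty))\).
Then \(\hat\rho\) is computable and has the same \(X\)-marginal as \(\rho_0\).
Its restriction to \(\Omega\times\iota(\Omega)\) is the image of \(\rho\).
Its \(Y\)-marginal is atomless if that of \(\rho_0\) is.
\end{lemma}
Proof)
Consider the set on which the first coordinate begins with \(x\) and the two interleaved halves of the second begin with \(y\) and \(w\).
Its measure is \(\rho_s(x,y)\) if \(w=0^s\), it is \((\rho_s-\rho_{s+1})(x,y)\) if \(w=0^s1^l\) with \(l\geq1\), and it is \(0\) otherwise. This proves computability.
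Deleting the second half of the parameter sends \(\hat\rho\) to \(\rho_0\), which gives the claims about the marginals.
The claim about the restriction is immediate.
\qed

\medskip
We call the computable probability \(\hat\rho/\rho_0(\Omega^2)\) the \emph{completion} of \((\rho_s)\).

\subsection{Example}
\begin{theorem}\label{th-ex}
There are computable probabilities \(P\) and \(Q\) on \(\Omega^2\) with atomless \(Y\)-marginals, a total computable map \(\Phi:\Omega\to\Omega\), and a Borel set \(G\subseteq\R^{P_Y}\) with \(P_Y(G)>0\), such that for all \(y^\infty\in G\) and \(z^\infty:=\Phi(y^\infty)\),\\
(a) \(z^\infty\in\R^{Q_Y}\),\\
(b) \(P(\cdot\vert y^\infty)=Q(\cdot\vert z^\infty)\), and\\
(c) \(\R^Q_{z^\infty}\subsetneq\R^P_{y^\infty}\).\\
Moreover, \(P_Y(G\cap\Phi^{-1}(B))=0\) for every \(Q_Y\)-null set \(B\).
\end{theorem}
From Bauwens' example \cite{bauwens} we take the idea of discarding the mass to the left of a lower semicomputable random real \(\alpha\).
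Here \(y^\infty\) determines a nested sequence of random partitions of \([0,1)\), while \(z^\infty\) reveals them only slightly beyond \(\alpha\).
The sequence separating the sections names the cells that contain \(\alpha\).
Under \(P\), the name of a cell receives the full length of the cell as its mass.
Under \(Q\), it receives a tiny mass, which then follows the martingale of Lemma~\ref{lem-part}.
There are few cells, so the names form a test for \(Q\).
Nevertheless, with positive probability the two procedures end with exactly the same measure.

\medskip\noindent Proof)
\emph{Step 1: constants.}
Fix an ML-random real \(\alpha\in(0,1)\) that is the limit of a computable sequence of dyadic rationals \(0=\alpha_0<\alpha_1<\cdots\).
The numbers in \([0,1)\) lying less than \(4^{-k}\) below a multiple of \(2^{-k}\) form a set of measure \(2^{-k}\).
Since \(\alpha\) is random, and in particular irrational, there is a rational \(a>0\) such that for every \(k\geq0\),
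\begin{equation}\label{gap}
\text{the first multiple of }2^{-k}\text{ above }\alpha\text{ is at least }\alpha+a4^{-k}.
\end{equation}

We compute powers of two \(1=h_0>h_1>\cdots\).
Let \(D_n\) be the set of multiples of \(h_n\) in \([0,1)\), and let \(\lfloor t\rfloor_n\) be the largest element of \(D_n\) not exceeding \(t\).
Given \(h_0,\ldots,h_{n-1}\), put \(g_n:=2^{n+4}\) and \(K_n:=|D_{n-1}|\prod_{1\leq m<n}|D_m|\).
Choose first an integer \(\ell_n\geq1\) and then \(h_n<h_{n-1}\) so that
\begin{equation}\label{theta}
\theta_n:=2h_ng_n^{\ell_n}+2/\ell_n\leq2^{-n-3}\min\{ah_{n-1}^2,\ 2^{-n}/K_n\}.
\end{equation}
Then \(I_n:=2^{-n}/(K_nh_n)\) is a positive integer.

\emph{Step 2: partitions.}
For \(n\geq1\), the \emph{blocks of level \(n\)} are the intervals \([b,b')\) with \(b\in D_{n-1}\) and \(b':=b+h_{n-1}\).
In each block, run an independent copy of the process of Lemma~\ref{lem-part} with \((\eta,h,g)=(h_{n+1},h_n,g_n)\), translated by \(b\) and stopped at time \(b'\).
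All coins are read from disjoint finite segments of one uniformly distributed \(\omega\in\Omega\).
This can be done computably, since the success probabilities are powers of two and each coin has finitely many possible success probabilities.
Expectations and ``almost all'' below refer to \(\omega\).

The \emph{cells of level \(n\)} are the cells of these processes, each intersected with its block.
For \(t\in[0,1)\), let \([c_n(t),e_n(t))\) be the cell of level \(n\) containing \(t\).
Its endpoints are multiples of \(h_n\), so it is a union of blocks of level \(n+1\), and the partitions are nested.
Using the process of the block \([b,b')\) that contains \(t\), put
\[r_n(t):=\min\{r(\lfloor t\rfloor_{n+1}),\,b'\}.\]
This is a multiple of \(h_n\), it is nondecreasing in \(t\), and \(t<r_n(t)\leq e_n(t)\).
Both \(c_n(t)\) and \(r_n(t)\) are determined by the outcomes of level \(n\) at times \(\leq t\).

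For \(n\geq0\) put \(v_n(s):=r_{n+1}(\alpha_s)\) and \(v_n:=r_{n+1}(\alpha)\). These depend only on the coins of level \(n+1\).
The sequence \(v_n(s)\) is nondecreasing, it eventually equals \(v_n\), and
\begin{equation}\label{front}
\alpha_s<v_n(s)\leq v_n\leq\lfloor\alpha\rfloor_n+h_n.
\end{equation}

For \(s\geq1\), the \(s\)th \emph{record} lists, for each \(1\leq n\leq s\), the number \(v_n(s)\) and the outcomes of level \(n\) at times \(\leq v_n(s)\).
It also contains one bit of \(\omega\) that is used nowhere else.
Code this record by a string whose length is computable from \(s\), and let \(\Psi(\omega)\) be the concatenation of these strings.
Then \(\Psi\) is total computable, and its distribution is atomless because of the extra bits.
Let \(\F_s\) be the algebra generated by the first \(s\) records.

\emph{Step 3: names and tokens.}
For a dyadic \(c\in[0,1]\) let \(T(c):=\min\{s\mid c\leq\alpha_s\}\), so that \(T(c)=\infty\) iff \(c>\alpha\).
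The \emph{name} of a finite or infinite sequence of such numbers is
\[\langle c_1,c_2,\ldots\rangle:=0^{T(c_1)}1\,0^{T(c_2)}1\cdots\in\Omega.\]
It ends with \(0^\infty\) when the sequence ends or an infinite exponent is reached. Names are computable from the sequence. Put
\[\xi(t,\omega):=\langle c_1(t),c_2(t),\ldots\rangle,\quad x^\infty:=\xi(\alpha,\omega),\quad x^{(n)}:=\langle c_1(\alpha),\ldots,c_n(\alpha)\rangle,\]
with \(x^{(0)}=0^\infty\). The sequence \(x^\infty\) has infinitely many ones.
Write \(e_n:=e_n(\alpha)\) and \(e_0:=1\). Then \(e_n\) decreases to \(\alpha\), and
\begin{equation}\label{right}
\xi(t,\omega)=x^{(n)}\quad\text{for }e_{n+1}\leq t<e_n.
\end{equation}
Indeed, such a \(t\) shares its first \(n\) cells with \(\alpha\), and \(c_{n+1}(t)\geq e_{n+1}>\alpha\).

A \emph{token of level \(n\)} is a tuple \(\kappa=(n,b,i,\gamma)\), where \(n\geq1\), \(b\in D_{n-1}\), \(1\leq i\leq I_n\) and \(\gamma\in D_1\times\cdots\times D_{n-1}\).
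Put \(h_\kappa:=h_n\). There are \(K_nI_n\) tokens of level \(n\), so
\begin{equation}\label{mass}
\sum_{\kappa\text{ of level }n}h_\kappa=2^{-n}.
\end{equation}
Let \(C_i\) and \(M_i\) refer to the process of level \(n\) in \([b,b')\).
Put \(C_\kappa:=C_i\) if \(C_i<b'\), and \(C_\kappa:=1\) otherwise.
The \emph{location} of the token is \(\xi_\kappa:=\langle\gamma,C_\kappa\rangle\), which has at most \(n\) ones.
Whether \(C_\kappa\leq\alpha_s\) is decided by \(\F_{\max(n,s)}\). Hence the first \(k\) bits of \(\xi_\kappa\) are decided by \(\F_{\max(n,k)}\).

Let \(\bar v(s)\) be the point of \([b,b']\) nearest to \(v_n(s)\).
Define the \emph{weight} of the token by \(W_\kappa(s):=M_i(\bar v(s))\) and \(W_\kappa:=\lim_sW_\kappa(s)\).
For \(s\geq n\), \(W_\kappa(s)\) is \(\F_s\)-measurable, and we claim that
\begin{equation}\label{mart}
E(W_\kappa\vert\F_s)=W_\kappa(s),\qquad E(W_\kappa)=h_\kappa.
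\end{equation}
To see this, fix all bits of \(\omega\) except those for the coins of this block at level \(n\).
All the times \(\bar v(s)\), and their limit, are then fixed.
The first \(s\) records depend on the remaining coins only through their outcomes up to time \(\bar v(s)\).
This includes the dependence through \(v_{n-1}(s')=r_n(\alpha_{s'})\) for \(s'\leq s\), because \(\alpha_{s'}<v_n(s)\).
So (\ref{mart}) follows from Lemma~\ref{lem-part}(a).

Call \(\kappa\) \emph{waiting} if \(C_\kappa>\alpha\), \emph{current} if \((\gamma,C_\kappa)=(c_1(\alpha),\ldots,c_n(\alpha))\), and \emph{dead} otherwise.
Say that \(\kappa\) is \emph{dead by stage \(s\)} if for some \(s'\) with \(n\leq s'\leq s\),
\[C_\kappa\leq\alpha_{s'}\quad\text{and}\quad(\gamma,C_\kappa)\neq(c_1(\alpha_{s'}),\ldots,c_n(\alpha_{s'})).\]
This event belongs to \(\F_s\).
It holds for large \(s\) if \(\kappa\) is dead, because \(c_m(\alpha_s)\) eventually equals \(c_m(\alpha)\).
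It never holds if \(\kappa\) is waiting.
It never holds if \(\kappa\) is current, since then \(C_\kappa\leq\alpha_{s'}\) puts \(\alpha_{s'}\) in the same first \(n\) cells as \(\alpha\).

Finally,
\begin{equation}\label{wait}
W_\kappa=h_\kappa\quad\text{if }\kappa\text{ is waiting}.
\end{equation}
Indeed, either \(C_i\geq b'\), or \(C_i\) is a multiple of \(h_n\) above \(\alpha\) and hence \(C_i\geq v_n\) by (\ref{front}).
In both cases \(M_i\) is evaluated at a time \(\leq C_i\).

\emph{Step 4: the joint probabilities.}
Write \(\delta[\cdot]\) for a unit point mass, and let \(L_s\) be the image of Lebesgue measure on \([\alpha_s,1)\) under \(\xi(\cdot,\omega)\).
For \(s\geq0\), define random measures on \(\Omega\) by
\begin{align*}
\mu^P_s&:=L_s+\sum_{\kappa:\ C_\kappa>\alpha_s}h_\kappa\,\delta[\xi_\kappa],\\
\mu^Q_s&:=(1-v_0(s))\,\delta[0^\infty]+\sum_{\kappa\text{ not dead by stage }s}W_\kappa\,\delta[\xi_\kappa].
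\end{align*}
Both sequences are decreasing. Put \(\beta:=\sum_{\kappa\text{ waiting}}h_\kappa\delta[\xi_\kappa]\). By (\ref{right}) and (\ref{wait}), their limits are almost surely
\begin{align}
\mu^P&=\beta+\sum_{n\geq0}(e_n-e_{n+1})\,\delta[x^{(n)}],\label{muP}\\
\mu^Q&=\beta+(1-v_0)\,\delta[x^{(0)}]+\sum_{\kappa\text{ current}}W_\kappa\,\delta[\xi_\kappa].\label{muQ}
\end{align}
The measure \(\mu^Q\) is a function of \(\Psi(\omega)\). Define finite measures on \(\Omega^2\) by
\[\rho^P_s(x,y):=E\bigl(\mu^P_s(x)\,1_{\{y\sqsubset\omega\}}\bigr),\qquad
\rho^Q_s(x,z):=E\bigl(\mu^Q_s(x)\,1_{\{z\sqsubset\Psi(\omega)\}}\bigr).\]

These measures are uniformly computable.
By (\ref{mass}) and (\ref{mart}), the tokens of level above \(n\) contribute at most \(2^{-n}\), so it suffices to compute each term separately.
Apart from the token terms of \(\rho^Q_s\), each term is the expectation of a computable function of finitely many bits of \(\omega\).
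A token term of \(\rho^Q_s(x,z)\) is \(E(W_\kappa1_F)\), where \(F\) is the event that \(z\sqsubset\Psi(\omega)\), \(x\sqsubset\xi_\kappa\), and \(\kappa\) is not dead by stage \(s\).
We can compute an \(s'\geq n\) with \(F\in\F_{s'}\). By (\ref{mart}) the term equals \(E(W_\kappa(s')1_F)\), which is computable.

Let \(P\) and \(Q\) be the completions of \((\rho^P_s)\) and \((\rho^Q_s)\).
The \(Y\)-marginals of \(\rho^P_0\) and \(\rho^Q_0\) are absolutely continuous with respect to the distributions of \(\omega\) and \(\Psi(\omega)\), respectively. So \(P_Y\) and \(Q_Y\) are atomless.
Define \(\Phi(\omega\oplus\omega'):=\iota(\Psi(\omega))\).

\emph{Step 5: \(\mu^P=\mu^Q\) with positive probability.}
For \(n\geq1\), consider the process in the block \([b,b')\) of level \(n\) that contains \(\alpha\), and put \(u:=\lfloor\alpha\rfloor_{n+1}\).
Let \(A_n\) be the event that
\begin{itemize}
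\item[(i)] there are at most \(I_n\) cut points in \([b,u]\),
\item[(ii)] \(r(u)\leq b'\), and
\item[(iii)] there is no success at a time in \((u,\min\{r(u),b'\}]\).
\end{itemize}
By Lemma~\ref{lem-part}(b) and Markov's inequality, (i) fails with probability at most \(\theta_n/(h_nI_n)=2^nK_n\theta_n\).
In the same way, using (\ref{gap}), (ii) fails with probability at most \(\theta_n/(b'-u)\leq\theta_n/(ah_{n-1}^2)\).
By Lemma~\ref{lem-part}(c), (iii) fails with probability at most \(2/g_n\).
By (\ref{theta}) and the choice of \(g_n\), each bound is at most \(2^{-n-3}\).
Hence \(A:=\cap_{n\geq1}A_n\) has probability at least \(5/8\).

Let \(\omega\in A\). By (ii) and (iii), \(r(u)=r_n(\alpha)=e_n\) at every level \(n\geq1\). Therefore \(v_n=e_{n+1}\) for all \(n\geq0\).
By (i), there is exactly one current token \(\kappa=(n,b,i,\gamma)\) of each level \(n\geq1\), and its location is \(x^{(n)}\).
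By (iii), \(M_i(u')=e_n-u'\) for all times \(u'\in[u,e_n]\).
Since \(u<v_n=e_{n+1}\leq e_n\leq b'\), we get \(W_\kappa=e_n-e_{n+1}\).
Comparing (\ref{muP}) and (\ref{muQ}) gives
\begin{equation}\label{equal}
\mu^P=\mu^Q\quad\text{almost everywhere on }A.
\end{equation}

\emph{Step 6: the conditional probabilities.}
Put \(y^\infty:=\iota(\omega)\) and \(z^\infty:=\Phi(y^\infty)=\iota(\Psi(\omega))\).
By Lemma~\ref{lem-comp}, the restriction of \(P\) to \(\Omega\times\iota(\Omega)\) is proportional to the distribution of \(y^\infty\) equipped with the kernel \(\mu^P\).
Since \(1-\alpha\leq\mu^P(\Omega)\leq2\), the restriction of \(P_Y\) to \(\iota(\Omega)\) has the same null sets as the distribution of \(y^\infty\).
By (F4), for almost all \(\omega\) we have \(y^\infty\in\R^{P_Y}\) and \(P(\cdot\vert y^\infty)=\mu^P/\mu^P(\Omega)\).

Likewise, the restriction of \(Q\) to \(\Omega\times\iota(\Omega)\) is proportional to the distribution of \(z^\infty\) equipped with the kernel \(\mu^Q\).
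By (\ref{equal}), \(\mu^Q(\Omega)>0\) almost everywhere on \(A\).
Hence, for every \(Q_Y\)-null set \(B\), almost all \(\omega\in A\) satisfy \(z^\infty\notin B\).
In particular, almost all \(\omega\in A\) satisfy \(z^\infty\in\R^{Q_Y}\) and \(Q(\cdot\vert z^\infty)=\mu^Q/\mu^Q(\Omega)\).

By van Lambalgen's theorem, \((\alpha,\omega)\) is random for the uniform measure for almost all \(\omega\).
Let \(G\) be the image under \(\iota\) of a Borel set of full measure in \(A\) on which all these statements hold.
Then \(P_Y(G)>0\), and (a), (b) and the last assertion of the theorem are proved.

\emph{Step 7: the sections.}
Let \(y^\infty=\iota(\omega)\in G\).
Put \(k(t):=0^s1^\infty\) for \(\alpha_s\leq t<\alpha_{s+1}\), and \(k(t):=0^\infty\) for \(t\geq\alpha\).
Read \(t\) as a binary sequence, deciding membership in dyadic intervals from its prefixes. Then
\[(t,\omega)\mapsto\bigl(\xi(t,\omega),\ \omega\oplus k(t)\bigr)\]
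is a total computable map on \(\Omega^2\).
The image of the uniform measure under this map is the part of \(\hat\rho^P\) that comes from the terms \(L_s\), so it is at most a constant multiple of \(P\).
The map sends \((\alpha,\omega)\) to \((x^\infty,y^\infty)\). By (F3), \(x^\infty\in\R^P_{y^\infty}\).

Let \(U_n\) be the effectively open set of sequences with at least \(n\) ones, \(n\geq1\).
Only tokens of level at least \(n\) can be located in \(U_n\).
By (\ref{mass}) and (\ref{mart}), \(\rho^Q_0(U_n\times\Omega)\leq2^{1-n}\), and so \(Q_X(U_n)=O(2^{-n})\).
Thus every member of \(\R^Q_{z^\infty}\) has finitely many ones. In particular \(x^\infty\notin\R^Q_{z^\infty}\).

It remains to prove the inclusion in (c). Let \(w^\infty\in\R^Q_{z^\infty}\); we have just seen that it is computable.
Write \(w_l\) for its prefix of length \(l\).
Let \(O_n\) be the union of the cylinders \(\Delta(w_{|z|},z)\) with \(Q(w_{|z|},z)<2^{-n}Q_Y(z)\).
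Any two of these cylinders are nested or have incomparable \(z\), so \(Q(O_n)\leq2^{-n}\).
If \(w^\infty\) were not an atom of \(Q(\cdot\vert z^\infty)\), the pair \((w^\infty,z^\infty)\) would lie in every \(O_n\), contradicting its randomness.
So by (b), \(w^\infty\) is an atom of \(P(\cdot\vert y^\infty)\).
Atoms are blind random, and Theorem~\ref{th-tak} gives \(w^\infty\in\R^P_{y^\infty}\).
\qed

\subsection{Other definitions of conditional randomness}
Finally we draw the consequences for van Lambalgen's theorem.
Part (b) below shows that letting the notion depend on the marginal distribution does not help.
\begin{col}\label{col-no}
(a) There is no truth-table monotone randomness notion such that, for every computable \(P\), (\ref{VL}) holds for \(P_Y\)-almost all \(y^\infty\).\\
(b) There is no monotone randomness notion such that, for every computable \(P\) with uniform marginal \(P_Y\), (\ref{VL}) holds for almost all \(y^\infty\).
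\end{col}
Proof)
(a) Suppose that \(\N\) is such a notion, and take \(P,Q,\Phi,G\) from Theorem~\ref{th-ex}.
By the last assertion of that theorem, there is \(y^\infty\in G\) such that (\ref{VL}) holds both for \(P\) at \(y^\infty\) and for \(Q\) at \(z^\infty=\Phi(y^\infty)\).
With \(\mu\) the common conditional probability,
\[\R^P_{y^\infty}=\N(\mu,y^\infty)\subseteq\N(\mu,z^\infty)=\R^Q_{z^\infty},\]
contrary to Theorem~\ref{th-ex}(c).

(b) Suppose that \(\N\) is such a notion, and let \(P\) be any computable probability with atomless \(P_Y\).
Let \(F(y^\infty)\) be the binary expansion of the \(P_Y\)-probability of the set of sequences lexicographically below \(y^\infty\).
Then \(F\) sends \(P_Y\) to the uniform measure, and sends each \(\Delta(y)\) into an interval of length \(P_Y(y)\) with computable endpoints.
Unless \(F(y^\infty)\) is dyadic or is one of these countably many endpoints, \(y^\infty\) and \(F(y^\infty)\) compute each other, uniformly.
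So the image \(P'\) of \(P\) under \((x^\infty,y^\infty)\mapsto(x^\infty,F(y^\infty))\) is computable and has uniform \(Y\)-marginal.
Moreover, \(F\) is an isomorphism modulo null sets.
By (F4), for almost all \(y^\infty\) both parameters are random and \(P'(\cdot\vert F(y^\infty))=P(\cdot\vert y^\infty)\).
A monotone notion is Turing invariant, so Theorem~\ref{th-inv} gives, almost everywhere,
\[\R^P_{y^\infty}=\R^{P'}_{F(y^\infty)}=\N(P(\cdot\vert y^\infty),F(y^\infty))=\N(P(\cdot\vert y^\infty),y^\infty).\]
The two probabilities of Theorem~\ref{th-ex} have atomless \(Y\)-marginals, so the proof of (a) now gives a contradiction.
\qed

\medskip
As an application, consider the definition by the Levin--Schnorr inequality, where \(K^{y^\infty}\) is prefix complexity with oracle \(y^\infty\).
Blind randomness is sufficient but not necessary for membership in the section. For this definition the situation is reversed.
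\begin{col}\label{col-K}
Let \(P\) be computable and \(y^\infty\in\R^{P_Y}\). Every \(x^\infty\in\R^P_{y^\infty}\) satisfies
\begin{equation}\label{LS}
\exists c\ \forall x\sqsubset x^\infty\quad K^{y^\infty}(x)\geq-\log_2P(x\vert y^\infty)-c.
\end{equation}
For some computable \(P\) and some \(y^\infty\in\R^{P_Y}\), the converse fails.
\end{col}
Proof)
Let \(m_y(x)\) be the approximation to \(2^{-K^{y^\infty}(x)}\) from below given by the computations that use at most \(|y|\) steps and only the oracle bits in \(y\).
Let \(O_n\) be the union of the cylinders \(\Delta(x,y)\) with \(2^nP(x,y)<m_y(x)P_Y(y)\).
For each \(x\) it suffices to count the minimal such \(y\), and so
\[P(O_n)\leq2^{-n}\int\sum_x2^{-K^{v^\infty}(x)}\,dP_Y(v^\infty)\leq2^{-n}.\]
If (\ref{LS}) fails, then \((x^\infty,y^\infty)\in\cap_nO_n\). This proves the first statement.
The notion defined by (\ref{LS}) is monotone, so the second statement follows from Corollary~\ref{col-no}.
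\qed

\end{document}
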